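# Accelerated Gradient Methods for Nonconvex Penalties: Hyperparameters Asymptotically Within a Factor of Two of the Minimax Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse learning with the SCAD or MCP penalty leads to composite problems whose smooth part has curvature between $-m$ and $L$, with $m$ known and often much smaller than $L$. Yang, Asgharian and Bhatnagar selected the hyperparameters of the Ghadimi–Lan accelerated gradient (AG) method by minimizing its complexity bound in the convex case. For nonconvex problems, the resulting guarantee is linear in $L$ and requires a bounded domain.

We prove a new bound that needs no bounded domain, and we minimize its leading term in the nonconvex case. With constant hyperparameters and one final refinement, a variant of AG finds an $\varepsilon$-stationary point in at most $(2.355+o(1))\sqrt{Lm}\,\Delta/\varepsilon^2$ gradient evaluations, where $\Delta$ is the initial objective gap. The original Ghadimi–Lan iteration achieves the constant $3.331$. We also show that every deterministic first-order method needs $(1.2-o(1))\sqrt{Lm}\,\Delta/\varepsilon^2$ evaluations. The $o(1)$ terms refer to ill-conditioned problems solved to high accuracy. The order of this complexity was known through methods with nested loops. Our results attain it with a single main loop and determine its leading constant within a factor of two.

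## 1 Introduction

Penalized estimation is a standard way to fit sparse models to high-dimensional data. The SCAD [3] and MCP [4] penalties reduce the bias of the LASSO by adding a smooth concave function to the $\ell_1$ norm. The objective is then nonconvex, but only mildly so. Its negative curvature $m$ is set by the penalty, while its positive curvature $L$ depends on the design matrix and can be very large.

Ghadimi and Lan [2] extended Nesterov's AG method to such objectives. Yang, Asgharian and Bhatnagar [1, Theorem 1] found the hyperparameters that minimize the Ghadimi–Lan bound when the concave term is absent, the correction step is constant, and the two initial steps agree. Their damping sequence behaves like $2/k$. With this choice, the bound on the smallest squared gradient mapping after $N$ iterations has order

$$
\frac{L^2\|x_0-x^*\|^2}{N^3}+\frac{Lm(\|x^*\|^2+M^2)}{N},\tag{1}
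$$

where $M$ bounds the domain. Related single-loop methods, such as [5], also have bounds of suboptimal order.

Better bounds come from solving a sequence of convex proximal subproblems [6–9]. In particular, Kong, Melo and Monteiro [7] obtained the complexity

$$
O\Big(\frac{\sqrt{Lm}\,\min\{\Delta,\;m\|x_0-x^*\|^2\}}{\varepsilon^2}+\sqrt{L/m}\,\log(2L/m)\Big).\tag{2}
$$

Kong [8] and Lan, Ouyang and Zhang [9] developed parameter-free methods. The order $\sqrt{Lm}\,\Delta/\varepsilon^2$ is optimal [10], so further worst-case progress must come from the leading constant. Multiplying the outer and inner iteration bounds in [7, Corollary 6 and Lemma 9] gives a constant of at least $16\sqrt2\approx22.6$, whatever the parameters. We know of no earlier upper and lower bounds with comparable constants.

This paper gives a new complexity bound for AG (Theorem 1) and hyperparameters that asymptotically minimize it (Theorem 2). The resulting complexity has the optimal order, with leading constant $2.355$ (Theorem 3). A lower bound with constant $1.2$ holds for all deterministic methods (Theorem 4). As a by-product, for general smooth nonconvex functions we obtain the constant $1$ in place of the constant $3\sqrt3/4$ of gradient descent in [12] (Corollary 2).

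Several ingredients come from earlier work. Moreau envelopes are used to measure stationarity in [13]. Moving comparison points come from dynamic regret analysis [14] and appear in nonconvex optimization in [15]. Our second AG variant has the update form of Prox-ITEM [18], and its doubled step goes back to OGM [16] and OptISTA [17]. Lemma 2 is an energy estimate of the kind in [19], and a final refinement also appears in [7]. The lower bound uses zero-chains and resisting oracles [11], with smoothing by infimal convolution [20]. The main new ingredients are a two-sided averaging argument along the AG trajectory and a chain of hinge functions with a state-dependent threshold.

Section 2 states the problem, Section 3 the algorithm, and Section 4 the results. Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Motivation and Setup

Consider

$$
\min_{x\in\mathbb R^q}\ \Phi(x):=\Psi(x)+\chi(x),
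$$

where $\chi$ is proper, closed and convex. The function $\Psi$ is differentiable and, for some $0<m\le L$ and all $u,y$,

$$
-\frac m2\|u-y\|^2\le\Psi(u)-\Psi(y)-\langle\nabla\Psi(y),u-y\rangle\le\frac L2\|u-y\|^2.\tag{3}
$$

The setting of [1] is $\Psi=f+h$ with $f$ convex, $L=L_\Psi$ and $m=L_h$. For SCAD with shape $a$ we have $m=1/(a-1)$, and for MCP with shape $\gamma$ we have $m=1/\gamma$.

We are given $y_0\in\operatorname{dom}\chi$ with $\Phi(y_0)-\inf\Phi\le\Delta<\infty$. A point $x$ is *$\varepsilon$-stationary* if $\partial\Phi(x)=\nabla\Psi(x)+\partial\chi(x)$ contains a vector of norm at most $\varepsilon$. Define

$$
\mathcal P(x,g,c)=\arg\min_u\Big\{\langle g,u\rangle+\frac{\|u-x\|^2}{2c}+\chi(u)\Big\}.
$$

At an $\varepsilon$-stationary point, the gradient mapping $(x-\mathcal P(x,\nabla\Psi(x),c))/c$ used in [1, 2] has norm at most $\varepsilon$ for every $c>0$.

An *oracle call* returns $\Psi(x)$ and $\nabla\Psi(x)$. We count these calls. Our methods use a bounded number of evaluations of $\chi$ and $\mathcal P$ per call.

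For $0<s<1/m$, the Moreau envelope is

$$
\Phi_s(y)=\min_u\Big\{\Phi(u)+\frac{\|u-y\|^2}{2s}\Big\},
$$

and we set $\Phi_0=\Phi$. It is nonincreasing in $s$.

## 3 The Accelerated Gradient Algorithm

### 3.1 Nonconvex Accelerated Gradient Method

We write $y_k$ and $p_k$ for the points called $x_k^{md}$ and $x_k^{ag}$ in [1, 2].

> **Algorithm 1.** Choose $\alpha\in(0,1)$ and $\omega,\delta>0$. Set $x_0=p_0=\mathcal P(y_0,\nabla\Psi(y_0),\omega)$. For $k=1,\dots,N$, compute
> $$y_k=(1-\alpha)p_{k-1}+\alpha x_{k-1},\qquad x_k=\mathcal P(x_{k-1},\nabla\Psi(y_k),\delta),$$
> and then, according to the variant,
> $$\text{(I)}\quad p_k=\mathcal P(y_k,\nabla\Psi(y_k),\omega),\qquad\quad\text{(II)}\quad p_k=y_k+\frac\omega\delta(x_k-x_{k-1}).$$

Variant I is the Ghadimi–Lan iteration. Variant II saves one proximal step, and the two updates coincide when $\chi=0$.

### 3.2 Hyperparameters for Nonconvex Accelerated Gradient Method

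Put $\rho=\alpha\delta/\omega$. The hyperparameters are *admissible* if $4m\delta<1$ and

$$
\begin{aligned}
\text{(I)}\quad&\rho=1,&&\sigma:=1-L\omega>0;\\
\text{(II)}\quad&1<\rho<2-\alpha,\quad\omega\le\frac1{L+2m},&&\sigma:=(\rho-1)(2-\alpha-\rho)-4m\omega>0.
\end{aligned}
$$

Let $T>0$ solve

$$
T+m\delta T^2=\frac1\alpha-\frac12.
$$

We also choose an integer $K\ge1$ and a number $\lambda$ such that

$$
T':=T-\frac{4T}{\alpha K}-\frac4\sigma>0,\qquad \omega<\lambda\le\Big(m+\frac1{2\delta T'}\Big)^{-1}.\tag{4}
$$

The parameters $K$ and $\lambda$ affect the output rule but not the iterates.

### 3.3 Selection and Refinement of the Output

Define

$$
\ell_k(u)=\Psi(y_k)+\langle\nabla\Psi(y_k),u-y_k\rangle+\chi(u),\qquad U_k=\ell_k(p_k)+\frac L2\|p_k-y_k\|^2.
$$

By (3), $U_k\ge\Phi(p_k)$.

Let $t_0=0$, let $t_k=T\min\{(k-1)/K,1\}$ for $k\ge1$, and put $c_k=t_k^2$. Let $W$ be the $N\times N$ matrix for which $u=Wz$ minimizes

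$$
\sum_{k=1}^N\|u_k-z_k\|^2+\sum_{k=1}^{N-1}c_k\|u_{k+1}-u_k\|^2.\tag{5}
$$

Its inverse is symmetric and tridiagonal, with nonpositive off-diagonal entries and row sums one. Hence $W$ is symmetric and nonnegative, with row sums one. By (3),

$$
Q_j(z):=\sum_{k=1}^NW_{jk}\Big(\ell_k(z)-\frac m2\|z-y_k\|^2\Big)\le\Phi(z).
$$

For $K+2\le j\le N$, define

$$
R_j=U_j+\frac{\|p_j-y_j\|^2}{2\omega}-\min_z\Big\{Q_j(z)+\frac{\|z-y_j\|^2}{2\lambda}\Big\}.\tag{6}
$$

Then

$$
R_j\ge\Phi_\omega(y_j)-\Phi_\lambda(y_j)\ge0.\tag{7}
$$

Computing all the $R_j$ needs no further oracle calls. It takes $O(Nq)$ arithmetic operations for the tridiagonal solves and one proximal step per index.

Select the index $j$ with the smallest $R_j$, and fix an integer $J\ge20$. The *refinement* approximately computes $J-1$ proximal points of $\Phi$ centered at $y_j$, as specified in Lemma 3. It returns a point $\hat x$ and a vector $\hat v\in\partial\Phi(\hat x)$. It is performed only once.

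## 4 Theoretical Analysis of the Algorithm

All constants hidden by $O(\cdot)$ are absolute. The first result replaces the Ghadimi–Lan complexity bound.

**Theorem 1.** *Assume that the hyperparameters are admissible and (4) holds. For every $N\ge K+2$,*

$$
\sum_{j=K+2}^NR_j\le\frac{\Delta}{\alpha(1-4m\delta)}.\tag{8}
$$

*The output satisfies*

$$
\|\hat v\|^2\le\frac{\mathcal C\Delta}{(1-6/J)(N-K-1)},\qquad \mathcal C:=\frac{2}{\alpha(1-4m\delta)(\lambda-\omega)}.\tag{9}
$$

*Proof.* See Appendix A.1.

We next minimize $\mathcal C$. Let $\varphi=(1+\sqrt5)/2$, and set

$$
C_*=\varphi^{5/2}<3.331\quad\text{for variant I},\qquad C_*=\frac{\varphi^{5/2}}{\sqrt2}<2.355\quad\text{for variant II}.
$$

**Theorem 2.** *Every choice allowed in Theorem 1 has $\mathcal C\ge C_*\sqrt{Lm}$. Suppose that $\tau:=(m/L)^{1/4}\le1/10$, and take*

$$
\text{(I)}\quad\omega=\frac{1-4\tau}{L},\ \ \rho=1;\qquad\quad\text{(II)}\quad\omega=\frac1{L+2m},\ \ \rho=2-4\tau,
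$$

$$
\alpha=2\sqrt{\frac{\rho\omega m}{\varphi}},\qquad\delta=\frac{\rho\omega}{\alpha},\qquad K=\Big\lceil\frac J\alpha\Big\rceil,\qquad\lambda=\frac{1-6\tau-6/J}{\varphi^2m}.
$$

*Then Theorem 1 applies, and $\mathcal C\le\big(C_*+O(\tau+1/J)\big)\sqrt{Lm}$.*

*Proof.* See Appendix A.2.

If $L/m<10^4$, we may replace $L$ by $10^4m$ and lose only an absolute factor. The iteration parameters $\alpha,\omega,\delta$ depend only on $L$ and $m$.

The optimal order already holds for the unrefined iterates when stationarity is measured through the Moreau envelope. Indeed, (7), (8) and inequality (13) below, with $s=\lambda/2$ and $s'=\lambda$, give

$$
\sum_{j\ge K+2}\|\nabla\Phi_{\lambda/2}(y_j)\|^2\le4\,\mathcal C\Delta=O(\sqrt{Lm}\,\Delta).
$$

The next theorem counts all oracle calls, including the refinement.

**Theorem 3.** *Assume $\tau\le1/10$, and put $H=m\Delta/\varepsilon^2$ and $\Lambda=\log\big((1+H)L/m\big)$. With the hyperparameters of Theorem 2 and suitable $J$ and $N$, the method finds an $\varepsilon$-stationary point in at most*

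$$
\big(C_*+O(\tau)\big)\frac{\sqrt{Lm}\,\Delta}{\varepsilon^2}+O\Big(\sqrt{L/m}\,\big(\sqrt{H\Lambda}+\Lambda\big)\Big)
$$

*oracle calls. If a minimizer lies within distance $D_0$ of $y_0$, the same bound holds with $\Delta$ replaced by $mD_0^2/2$, using a warm start whose cost is included.*

*Proof.* See Appendix A.3.

The second statement gives a leading term of order $L^{1/2}m^{3/2}D_0^2/\varepsilon^2$. This improves the nonconvex term of (1) by a factor of order $\sqrt{L/m}$ and removes the domain bound. The following theorem limits any further improvement.

**Theorem 4.** *There is an absolute constant $\kappa_0$ with the following property. Let $L/m\ge\kappa_0$ and $\Delta>0$. For every deterministic method making $N$ oracle calls in dimension $2N+4$, there is a function $\Psi$ satisfying (3), with $\chi=0$, on which the output $\hat x$ obeys*

$$
\|\nabla\Psi(\hat x)\|^2\ge\frac{1.2\,\sqrt{Lm}\,\Delta}{N+2\sqrt{L/m}}.
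$$

*This function has a minimizer $x^*$ with $\Psi(y_0)-\Psi(x^*)\le\Delta$ and $\frac m2\|y_0-x^*\|^2\le\Delta$.*

*Proof.* See Appendix A.4.

Let $N^*$ be the least number of calls with which a deterministic method finds an $\varepsilon$-stationary point for every problem of Section 2, in every dimension. Theorems 3 and 4 immediately give the following.

**Corollary 1.** *As $L/m\to\infty$ and $H/\log(L/m)\to\infty$,*

$$
1.2-o(1)\ \le\ \frac{\varepsilon^2N^*}{\sqrt{Lm}\,\Delta}\ \le\ 2.355+o(1).
$$

*In this limit, variant II uses at most $(1.97+o(1))N^*$ calls.*

The refinement also helps at the opposite extreme, $m=L$.

**Corollary 2.** *If $\chi=0$ and $\nabla\Psi$ is $L$-Lipschitz, gradient descent followed by at most one refinement finds an $\varepsilon$-stationary point in $(1+o(1))L\Delta/\varepsilon^2$ calls as $L\Delta/\varepsilon^2\to\infty$.*

*Proof.* See Appendix A.5.

## 5 Discussion

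The analysis suggests a different tuning rule from the one obtained in the convex case. The damping should be held at a level proportional to $\sqrt{m/L}$. Unlike the rule in [1], this requires $m$, which is explicit for SCAD and MCP. For a convex problem any $m>0$ is valid. Taking $m=\varepsilon/D_0$ in Theorem 3 then gives the order $\sqrt{LD_0/\varepsilon}$ up to a logarithm, which other methods avoid [9].

The exact minimax constant remains undetermined between $1.2$ and $2.355$, and our lower bound does not cover randomized methods. The correction $O(\tau)$ decays slowly, so at moderate condition numbers one should evaluate (9) directly. The selection rule requires storing the trajectory. All results are worst-case guarantees, and we make no claim about empirical speed or signal recovery.

## Appendix A. Proofs

We use the following standard fact [7, Proposition 8].

**Fact.** Suppose that the smooth part of a composite function $\tilde\Phi$ is convex with $\tilde L$-Lipschitz gradient. Then $j$ accelerated proximal gradient steps from $x^0\in\operatorname{dom}\tilde\Phi$ produce $x^j$ with

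$$
\tilde\Phi(x^j)\le\tilde\Phi(u)+\frac{2\tilde L\|u-x^0\|^2}{j^2}\qquad\text{for every }u.\tag{10}
$$

### A.1 Proof of Theorem 1

Write $g_k=\nabla\Psi(y_k)$, $G_k=(y_k-p_k)/\omega$ and $r_k=x_k-p_k$. Thus $r_0=0$ and $y_k-p_{k-1}=\alpha r_{k-1}$. We need three lemmas.

**Lemma 1.** *For admissible hyperparameters, there are numbers $V_k\ge U_k$ with $V_0\le\Phi(y_0)$ such that, for all $k\ge1$ and $u\in\operatorname{dom}\chi$,*

$$
\begin{aligned}
V_k+\frac{\sigma\omega}2\|G_k\|^2\le{}&(1-\alpha)V_{k-1}+\alpha\ell_k(u)+2m\alpha^2\|r_{k-1}\|^2\\
&+\frac\alpha{2\delta}\big(\|u-x_{k-1}\|^2-\|u-x_k\|^2\big).
\end{aligned}\tag{11}
$$

*Proof.* The point $x_k$ minimizes the $(1/\delta)$-strongly convex function $\ell_k+\|\cdot-x_{k-1}\|^2/(2\delta)$. Hence the right side of (11) is smallest at $u=x_k$, and it suffices to treat that case. Also, $G_0\in\partial\ell_0(p_0)$ gives

$$
\ell_0(p_0)+\omega\|G_0\|^2\le\Phi(y_0).\tag{12}
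$$

*Variant I.* Take $V_k=U_k$, so that $V_0\le\Phi(y_0)$ by (12). The left side of (11) equals the minimum of $\ell_k+\|\cdot-y_k\|^2/(2\omega)$. Evaluate this function at

$$
(1-\alpha)p_{k-1}+\alpha x_k=y_k+\alpha(x_k-x_{k-1}).
$$

The claim follows from convexity of $\ell_k$, the identity $\alpha^2/\omega=\alpha/\delta$, and the bound $\ell_k(p_{k-1})\le\Phi(p_{k-1})+\frac m2\alpha^2\|r_{k-1}\|^2$.

*Variant II.* Here $G_k-g_k\in\partial\chi(x_k)$ for $k\ge0$, and $x_{k-1}-x_k=\delta G_k$ for $k\ge1$. With $t=\omega/\delta<\alpha$,

$$
p_k=(1-\alpha)p_{k-1}+(\alpha-t)x_{k-1}+tx_k.
$$

Set $\bar\chi_0=\chi(x_0)$ and $\bar\chi_k=(1-\alpha)\bar\chi_{k-1}+(\alpha-t)\chi(x_{k-1})+t\chi(x_k)$. By convexity, $\bar\chi_k\ge\chi(p_k)$. Define

$$
\tilde V_k=\Psi(y_k)-\omega\langle g_k,G_k\rangle+\bar\chi_k+\frac\omega2\|G_k\|^2,\qquad V_k=\tilde V_k+2m\omega^2\|G_k\|^2.
$$

Then $V_k\ge U_k$. Since $4m\omega<1$, (12) gives $V_0\le\Phi(y_0)$.

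Put $e=g_k-g_{k-1}$ and $v=y_k-y_{k-1}$. The function $\Psi+\frac m2\|\cdot\|^2$ is convex and $(L+m)$-smooth, so

$$
\Psi(y_k)-\Psi(y_{k-1})\le\langle g_k,v\rangle+\frac m2\|v\|^2-\frac{\|e+mv\|^2}{2(L+m)}\le\langle g_k,v\rangle+m\|v\|^2-\frac\omega2\|e\|^2.
$$

The second step uses $\|e\|^2/(L+2m)\le\|e+mv\|^2/(L+m)+m\|v\|^2$. We also have

$$
(1-\alpha)v-\alpha(x_k-y_k)=\rho\omega G_k-(1-\alpha)\omega G_{k-1},
$$

$$
(\alpha-t)\big(\chi(x_{k-1})-\chi(x_k)\big)\le(\rho-1)\omega\langle G_{k-1}-g_{k-1},G_k\rangle.
$$

Substituting these three relations gives

$$
\begin{aligned}
&\tilde V_k-(1-\alpha)\tilde V_{k-1}-\alpha\ell_k(x_k)-(1-\alpha)m\|v\|^2\\
&\quad\le\omega\Big[(\rho-1)\langle e+G_{k-1},G_k\rangle-\frac{1-\alpha}2\|e+G_{k-1}\|^2+\frac12\|G_k\|^2\Big]\\
&\quad\le\frac\omega2\Big[1+\frac{(\rho-1)^2}{1-\alpha}\Big]\|G_k\|^2\le\frac\omega2(\rho-\sigma-4m\omega)\|G_k\|^2.
\end{aligned}
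$$

Finally, $\rho\omega\|G_k\|^2=(\alpha/\delta)\|x_k-x_{k-1}\|^2$ and $\|v\|^2\le2\alpha^2\|r_{k-1}\|^2+2\omega^2\|G_{k-1}\|^2$. This proves (11). ∎

**Lemma 2.** *If also $\sigma\ge\alpha$, then*

$$
2m\alpha^2\sum_{k=0}^{N-1}\|r_k\|^2\le\frac{4m\delta}{1-4m\delta}\,\Delta.
$$

*Proof.* Take $u=p_k$ in (11), and note that $\ell_k(p_k)\le V_k$. Convexity gives

$$
\|x_{k-1}-p_k\|^2=\|(1-\alpha)r_{k-1}+\omega G_k\|^2\le(1-\alpha)\|r_{k-1}\|^2+\frac{\omega^2}\alpha\|G_k\|^2.
$$

Since $\omega/\delta\le\alpha\le\sigma$, the quantity $E_k=(1-\alpha)V_k+\frac\alpha{2\delta}\|r_k\|^2$ satisfies

$$
E_k+\frac{\alpha^2(1-4m\delta)}{2\delta}\|r_{k-1}\|^2\le E_{k-1}.
$$

Sum over $k$. We have $E_0-E_N\le\Delta$ because $r_0=0$ and $V_N\ge\inf\Phi$. ∎

**Lemma 3 (refinement).** *Let $0\le\omega<\lambda<1/m$, $J\ge20$, $y\in\operatorname{dom}\chi$ and $\kappa=(1+L\lambda)/(1-m\lambda)$. With $O(J\sqrt\kappa\log(J\kappa))$ calls, one can compute $\hat x$ and $\hat v\in\partial\Phi(\hat x)$ such that*

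$$
\|\hat v\|^2\le\frac{2\big(\Phi_\omega(y)-\Phi_\lambda(y)\big)}{(1-6/J)(\lambda-\omega)}.
$$

*This does not require $\Phi$ to be bounded below.*

*Proof.* Let $z(s)$ attain $\Phi_s(y)$, and put $\gamma(s)=\|z(s)-y\|/s=\|\nabla\Phi_s(y)\|$. For $s<s'$, inserting $z(s)$ in the definition of $\Phi_{s'}(y)$ gives

$$
\Phi_s(y)-\Phi_{s'}(y)\ge\frac{s(s'-s)}{2s'}\,\gamma(s)^2.\tag{13}
$$

Let $s_i=\omega+(\lambda-\omega)i^2/J^2$. Then $s_i/s_{i+1}\ge i^2/(i+1)^2$, and

$$
\sum_{i=1}^{J-1}\frac{i^2(2i+1)}{(i+1)^2}\ge\sum_{i=1}^{J-1}(2i-3)\ge J^2-4J.
$$

Summing (13) therefore yields

$$
\min_{1\le i<J}\gamma(s_i)^2\le\frac{2\big(\Phi_\omega(y)-\Phi_\lambda(y)\big)}{(1-4/J)(\lambda-\omega)}.
$$

For each $s=s_i$, the problem defining $z(s)$ is strongly convex with condition number at most $\kappa$. By (10), each run of $\lceil4\sqrt\kappa\rceil$ accelerated steps halves the distance to $z(s)$. Starting from $y$, repeat such runs to obtain $x'$ with

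$$
\|x'-z(s)\|\le\zeta\|y-z(s)\|,\qquad\zeta=\frac1{5\kappa J}.
$$

Take one more proximal gradient step on this problem, with step size $1/(L+1/s)$, and call the result $x''$. This step does not increase the distance to $z(s)$. Its optimality condition gives a computable subgradient of the subproblem at $x''$, of norm at most $2(L+1/s)\|x'-x''\|$. Subtracting $(x''-y)/s$ gives an element of $\partial\Phi(x'')$ of norm at most

$$
\big(1+\zeta+4(1+Ls)\zeta\big)\gamma(s)\le(1+1/J)\gamma(s).
$$

Return the shortest of these $J-1$ vectors, with its point. The claim follows from $(1+1/J)^2(1-6/J)\le1-4/J$. ∎

**Proof of Theorem 1.** Put $\mu=m\delta$, $A=1/\alpha-1/2$ and $\nu=T/K$. Since $T<1/\alpha$, condition (4) implies $\sigma>4\alpha$ and $\nu<1/4$. For sequences indexed by $1,\dots,N$, write $\|z\|^2=\sum_k\|z_k\|^2$.

*Step 1: moving comparison points.* Let $z_j=p_j$ for $j\le K+1$, and let $z_j$ be the minimizer in (6) for $j\ge K+2$. Define

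$$
d_j=z_j-y_j,\qquad u=Wz,\qquad v_k=y_{k+1}-y_k,\qquad w_k=u_{k+1}-u_k\quad(1\le k<N),
$$

with $w_0=w_N=0$. The optimality condition for (5) is

$$
u_k-z_k=h_k:=c_kw_k-c_{k-1}w_{k-1}.
$$

In particular, $u_1=p_1$ because $c_1=0$. Since $y_1=x_0$, we get $\|u_1-x_0\|=\omega\|G_1\|$.

For $j\le K+1$, we have $Q_j(p_j)\le V_j$ and $\|d_j\|^2/(2\lambda)\le\frac\omega2\|G_j\|^2$. Adding the corresponding nonnegative terms gives

$$
\sum_{j=K+2}^NR_j\le\sum_{j=1}^N\big(V_j-Q_j(z_j)\big)+\frac\omega2\|G\|^2-\frac{\|d\|^2}{2\lambda}.\tag{14}
$$

Because $W$ is doubly stochastic,

$$
\sum_{j,k}W_{jk}\|z_j-y_k\|^2=\|d\|^2-2\sum_k\langle y_k,h_k\rangle=\|d\|^2+2\sum_{k<N}c_k\langle v_k,w_k\rangle.
$$

Convexity of $\ell_k$ now gives

$$
\sum_jQ_j(z_j)\ge\sum_k\ell_k(u_k)-\frac m2\|d\|^2-m\sum_{k<N}c_k\langle v_k,w_k\rangle.\tag{15}
$$

Sum (11) with $u=u_k$, divide by $\alpha$, and apply Lemma 2. This yields

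$$
\begin{aligned}
\sum_k\big(V_k-\ell_k(u_k)\big)\le{}&\frac\Delta{\alpha(1-4\mu)}-\frac{\sigma\omega}{2\alpha}\|G\|^2+\frac{\omega^2}{2\delta}\|G_1\|^2\\
&+\frac1\delta\sum_{k<N}\Big\langle\frac{u_k+u_{k+1}}2-x_k,\ w_k\Big\rangle.
\end{aligned}\tag{16}
$$

By (4), $\frac\delta2(1/\lambda-m)\ge1/(4T')$. Since $\delta\ge\omega/\alpha$ and $\sigma>4\alpha$, we also have

$$
\frac{\delta\omega(\sigma-\alpha)}{2\alpha}-\frac{\omega^2}2\ge\frac{\sigma\omega^2}{4\alpha^2}.
$$

Thus (14)–(16) imply (8) once we show that

$$
S:=\sum_{k<N}\Big\langle\frac{u_k+u_{k+1}}2-x_k+\mu c_kv_k,\ w_k\Big\rangle\le\frac{\|d\|^2}{4T'}+\frac{\sigma\omega^2}{4\alpha^2}\|G\|^2.\tag{17}
$$

*Step 2: summation by parts.* The definition of $y_{k+1}$ gives

$$
x_k=\frac{y_k+y_{k+1}}2+Av_k+\Big(\frac1\alpha-1\Big)\omega G_k.
$$

Put $T_k=A-\mu c_k\in[T,A]$. For $1\le k\le N$, define

$$
a_k=\frac{w_k+w_{k-1}}2,\qquad e_k=w_k-w_{k-1},
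$$

$$
b_k=\Big(\frac12-T_k\Big)w_k+\Big(\frac12+T_{k-1}\Big)w_{k-1}=a_k-Ae_k+\mu h_k.
$$

Substituting $y_k=u_k-d_k-h_k$ and summing by parts, we obtain

$$
S=\sum_k\langle h_k+d_k,b_k\rangle-\sum_kT_k\|w_k\|^2-\Big(\frac1\alpha-1\Big)\omega\sum_k\langle G_k,w_k\rangle.\tag{18}
$$

Let $\bar c_k=(c_k+c_{k-1})/2$, $c_k'=c_k-c_{k-1}$ and $\bar t_k=(t_k+t_{k-1})/2$. Then

$$
h_k=\bar c_ke_k+c_k'a_k,\qquad0\le c_k'\le2\nu\bar t_k,\qquad\bar t_k^{\,2}\le\bar c_k\le T^2.
$$

Moreover, $\|a\|\le\|w\|$, and for any scalars $\beta_k$,

$$
2\sum_k\beta_k\langle a_k,e_k\rangle=-\sum_{k<N}(\beta_{k+1}-\beta_k)\|w_k\|^2.\tag{19}
$$

Set $Z=\|w\|^2+\sum_k\bar c_k\|e_k\|^2$.

*Step 3: three estimates.* First, expansion gives

$$
\begin{aligned}
\langle h_k,b_k\rangle={}&\bar c_k\langle a_k,e_k\rangle+c_k'(1+\mu c_k')\|a_k\|^2\\
&+c_k'(2\mu\bar c_k-A)\langle a_k,e_k\rangle-\bar c_k(A-\mu\bar c_k)\|e_k\|^2.
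\end{aligned}
$$

The first term has a nonpositive sum, by (19). The coefficient of the second is at most $2\nu T+4\nu^2\mu T^2\le2\nu A$. The third term is at most $\nu A(\|a_k\|^2+\bar c_k\|e_k\|^2)$, since $|2\mu\bar c_k-A|\le A$. The last is at most $-T\bar c_k\|e_k\|^2$. Therefore

$$
\sum_k\langle h_k,b_k\rangle-\sum_kT_k\|w_k\|^2\le-(T-3\nu A)Z.\tag{20}
$$

Second, for $k\ge K+2$ we have $c_k=c_{k-1}=T^2$. The equation defining $T$ then gives $b_k=a_k-Te_k=a_k-\bar t_ke_k$. By (19),

$$
\sum_{k\ge K+2}\|b_k\|^2\le\sum_{k=1}^N\|a_k-\bar t_ke_k\|^2\le(1+\nu)Z.
$$

Hence

$$
\sum_{k\ge K+2}\langle d_k,b_k\rangle\le\frac{\|d\|^2}{4T'}+T'(1+\nu)Z.\tag{21}
$$

Third, $d_k=-\omega G_k$ for $k\le K+1$. The remaining terms of (18) are thus inner products of $-\omega G_k$ with

$$
\mu c_kw_k+\Big(\frac12+T_{k-1}\Big)w_{k-1}\quad(k\le K+1),\qquad\Big(\frac1\alpha-1\Big)w_k\quad(k\ge K+2).
$$

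All these coefficients lie in $[0,1/\alpha]$. The remaining terms therefore sum to at most

$$
\frac{2\omega}\alpha\|G\|\,\|w\|\le\frac{\sigma\omega^2}{4\alpha^2}\|G\|^2+\frac4\sigma Z.\tag{22}
$$

In the sum of (20)–(22), the coefficient of $Z$ is

$$
T'(1+\nu)+3\nu A+\frac4\sigma-T\le T'+\frac{4\nu}\alpha+\frac4\sigma-T=0.
$$

This proves (17), and hence (8). Applying Lemma 3 at the index with the smallest $R_j$, and using (7), gives (9). ∎

### A.2 Proof of Theorem 2

Let $\hat T>0$ solve $\hat T+m\delta\hat T^2=1/\alpha$. Then $\hat T-1/2\le T\le\hat T$. Put $x=m\delta\hat T$, so that

$$
\frac1\alpha=\hat T(1+x),\qquad x=m\rho\omega\,\hat T^2(1+x).
$$

By (4),

$$
\mathcal C\ge\frac2\alpha\Big(m+\frac1{2\delta\hat T}\Big)=\sqrt{\frac m{\rho\omega}}\,(2x+1)\sqrt{\frac{1+x}x}.
$$

The factor depending on $x$ is minimized when $4x^2+2x=1$, that is, at $x=1/(2\varphi)$. Its value there is $\varphi^{5/2}$. Since $\rho\omega\le1/L$ in variant I and $\rho\omega\le2/L$ in variant II, we get $\mathcal C\ge C_*\sqrt{Lm}$.

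For the stated hyperparameters, $\alpha\le2.23\tau^2$ and $4m\delta=\varphi\alpha<1$. In variant I, $\sigma=4\tau$. In variant II, $1<\rho<2-\alpha$ and

$$
\sigma\ge(1-4\tau)(4\tau-\alpha)-4\tau^4\ge2.26\tau.
$$

Both choices are therefore admissible, with $\sigma\ge\alpha/\tau$.

Using $2\varphi+1=\varphi^3$, we find $\hat T=2/(\varphi^2\alpha)$ and $2\delta\hat T=1/(\varphi m)$. Since $T/K\le1/J$ and $\alpha\hat T>0.76$,

$$
T'\ge\hat T-\frac{\alpha/2+4/J+4\tau}\alpha\ge\hat T\Big(1-6\tau-\frac6J\Big)\ge\frac{\hat T}{10}.
$$

It follows that

$$
m+\frac1{2\delta T'}\le\frac{(1+\varphi)m}{1-6\tau-6/J}=\frac1\lambda.
$$

Also $\omega/\lambda\le27\tau^4<1/2$, so (4) holds. Finally,

$$
\mathcal C=\big(1+O(\tau+1/J)\big)\frac{2\varphi^2m}\alpha=\big(1+O(\tau+1/J)\big)\varphi^{5/2}\sqrt{\frac m{\rho\omega}},
$$

which is the asserted bound. ∎

### A.3 Proof of Theorem 3

Take

$$
J=20+\big\lceil\sqrt{H/\Lambda}\,\big\rceil,\qquad N=K+1+\Big\lceil\frac{\mathcal C\Delta}{(1-6/J)\varepsilon^2}\Big\rceil.
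$$

By (9), $\|\hat v\|\le\varepsilon$. We have $K=O(J\sqrt{L/m})$. Since $m\lambda\le\varphi^{-2}$, Lemma 3 applies with $\kappa=O(L/m)$ and costs $O(J\Lambda\sqrt{L/m})$ calls. By Theorem 2, the total is at most

$$
\sqrt{L/m}\,\Big[\big(C_*+O(\tau)\big)H+O\Big(\frac HJ+J\Lambda\Big)\Big].
$$

This proves the first statement.

For the second, define $H$, $\Lambda$ and $J$ using $mD_0^2/2$ in place of $\Delta$. Run $\lceil\sqrt{8JL/m}\,\rceil$ accelerated steps on the convex function $\Phi+\frac m2\|\cdot-y_0\|^2$. Apply (10) with $\tilde L=2L$ and with $u$ the given minimizer. The resulting point has objective gap at most $(1+1/J)mD_0^2/2$. Start Algorithm 1 there, using this gap to set $N$. The extra calls and the factor $1+1/J$ are absorbed by the remainder above. ∎

### A.4 Proof of Theorem 4

The notation in this subsection is local. We may assume $y_0=0$. Put $n=N+2$ and $b=1.56$, and let $\theta>0$ solve $(1+\theta)/\theta^2=L/m$. Thus $\theta$ is small when $\kappa_0$ is large. Define

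$$
d(x)=\min\Big\{1-\frac{2x}5,\ \frac{b^2-x^2}2\Big\},\qquad I(a)=\int_0^ad(x)\,dx,\qquad\Gamma(a)=d(a)+\frac{a^2}2.
$$

On $[0,b]$, the function $d$ is concave, nonincreasing and $b$-Lipschitz, with $d(0)=1$ and $d(b)=0$. Also $\Gamma\ge0.92$ there. We claim that

$$
\Gamma(a)^2\ge1.47\,I(a)\qquad(0\le a\le b).\tag{23}
$$

On the first branch of $d$, use $I(a)\le a-a^2/5$ and the identity

$$
\Big(1-\frac{2a}5+\frac{a^2}2\Big)^2-1.47\Big(a-\frac{a^2}5\Big)=a^2\Big(\frac a2-\frac25\Big)^2+\big(1.294a^2-2.27a+1\big).
$$

The last quadratic has negative discriminant. On the second branch, $\Gamma(a)=1.2168$. Splitting the integral at $1.2$ gives $I(b)\le0.912+0.093312$, so $1.47\,I(a)<1.478<1.2168^2$. This proves (23).

With the convention $x_0=b$, define on $[0,b]^n$

$$
F(x)=\sum_{s=0}^{n-1}\big(x_s-x_{s+1}-\theta d(x_s)\big)_+-\frac\theta2\sum_{s=1}^nx_s^2,
$$

and let $F=+\infty$ elsewhere. Since $d$ is concave, $F+\frac\theta2\|\cdot\|^2$ is convex.

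**Lemma 4.** *If $x_n=0$ and $g\in\partial F(x)$, then $\|g\|^2\ge(1.47-O(\theta))\,\theta$.*

*Proof.* The subdifferential sum rule gives

$$
g_s=\pi_s(1+\theta\beta_s)-\pi_{s-1}-\theta x_s+\nu_s\qquad(1\le s\le n).
$$

Here $\beta_s\in\partial(-d)(x_s)\subset[0,b]$, and the normal component satisfies $\nu_s\le0$ when $x_s<b$. We set $\pi_n=0$. For $s<n$, the multiplier $\pi_s\in[0,1]$ equals $1$ if the argument of the $s$th hinge is positive, and $0$ if it is negative.

Let $i$ be the largest index in $\{0,\dots,n\}$ such that $x_i=b$, or $i\ge1$ and $\pi_{i-1}=1$. Put $a=x_i$. For $i\le s<n$, we have $x_{s+1}<b$ and $\pi_s<1$. Therefore

$$
x_{s+1}\ge x_s-\theta d(x_s),\qquad\text{with equality if }\pi_s>0.\tag{24}
$$

For $s\ge i$, let $X_s=\min\{x_i,\dots,x_s\}$. Define a direction $\xi\ge0$ by

$$
\xi_s=0\quad(s<i),\qquad\xi_i=\frac{\theta d(a)}{1+\theta\beta_i},\qquad\xi_s=X_{s-1}-X_s\quad(s>i).
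$$

If $i=0$, then $d(a)=0$ and we set $\xi_0=\beta_0=0$. The map $x\mapsto x-\theta d(x)$ is increasing, so (24) gives $\xi_s\le\theta d(X_{s-1})$ for $s>i$. Since $X_n=0$ and $d$ is nonincreasing,

$$
\sum_{s>i}\xi_s^2\le\theta I(a),\qquad\sum_{s>i}x_s\xi_s=\sum_{s>i}X_s\xi_s=\frac12\Big(a^2-\sum_{s>i}\xi_s^2\Big).
$$

If $\xi_i>0$, then $a<b$, and so $\pi_{i-1}=1$ and $\nu_i\le0$. It follows that

$$
-\langle g,\xi\rangle\ge\xi_i+\theta\sum_{s>i}x_s\xi_s+\sum_{s=i}^{n-1}\pi_s\big(\xi_{s+1}-(1+\theta\beta_s)\xi_s\big).
$$

Each term of the last sum is nonnegative. Only the case $\pi_s>0$, $\xi_s>0$ needs checking. In that case $x_s=X_s$, and (24) gives $\xi_{s+1}=\theta d(X_s)$. For $s=i$, the term is zero. For $s>i$, concavity gives

$$
\xi_s\le\theta d(X_{s-1})\le\theta d(X_s)-\theta\beta_s\xi_s,
$$

as required.

We conclude that $-\langle g,\xi\rangle\ge\theta(\Gamma(a)-3\theta)$, while $\|\xi\|^2\le\theta(I(a)+\theta)$. The lemma follows from the Cauchy–Schwarz inequality, (23) and $\Gamma\ge0.92$. ∎

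*Smoothing.* Put

$$
L_0=\frac1\theta+1+\theta,\qquad m_0=\frac{\theta L_0}{L_0-\theta},\qquad E(y)=\min_x\Big\{F(x)+\frac{L_0}2\|x-y\|^2\Big\}.
$$

Let $z(y)$ be the minimizer. Then $E$ is differentiable, and

$$
\nabla E(y)=L_0\big(y-z(y)\big)\in\partial F(z(y)).
$$

The function $E-\frac{L_0}2\|\cdot\|^2$ is concave. The function $E+\frac{m_0}2\|\cdot\|^2$ is convex, because $L_0\|x-y\|^2-\theta\|x\|^2+m_0\|y\|^2$ is jointly convex in $(x,y)$. Thus $E$ satisfies (3) with constants $m_0$ and $L_0$. Moreover,

$$
\frac{L_0}{m_0}=\frac Lm,\qquad L_0m_0=1+O(\theta),\qquad\theta\le m_0\le\theta(1+\theta^2).
$$

*The zero-chain property.* Suppose that $y$ is supported on its first $i<n$ coordinates. We show that $z(y)$ and $\nabla E(y)$ are supported on the first $i+1$.

Delete the hinges with $s\ge i+1$ from the problem defining $z(y)$. The minimizer of the reduced problem has $x_s=0$ for $s\ge i+2$. Only one remaining hinge involves $x_{i+1}$, and it is $1$-Lipschitz in that coordinate. Hence

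$$
x_{i+1}\le\frac1{L_0-\theta}=\frac\theta{1+\theta}.
$$

Since $d(x)\ge1-x$ on $[0,b]$, every deleted hinge vanishes at this point. The deleted terms are nonnegative everywhere, so the point also solves the full problem.

*The hard instance.* Let $U$ be a $2n\times n$ matrix with orthonormal columns. Define

$$
\Psi(x)=C\,E(U^{\mathsf T}x/B),\qquad C=\frac\Delta{b+m_0nb^2/2},\qquad B^2=\frac{CL_0}L.
$$

Then $\Psi$ satisfies (3). We have $E(0)\le F(0)=b$ and $\min E=\min F\ge-\theta nb^2/2$, so the initial gap is at most $\Delta$. The function $E$ has a minimizer in $[0,b]^n$. Hence $\Psi$ has a minimizer with $\frac m2\|x^*\|^2\le Cm_0nb^2/2\le\Delta$.

Treat the output of the method as query $N+1$. When query $i$ is made, choose column $i$ of $U$ orthogonal to the earlier columns and to the first $i$ queries. Choose the final column orthogonal to all queries and all other columns. Dimension $2n$ leaves room for these choices.

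The image of query $i$ under $U^{\mathsf T}$ is supported on the first $i-1$ coordinates. By the zero-chain property, the answer depends only on the first $i$ columns, so the construction is consistent. The same property shows that the last coordinate of $z(U^{\mathsf T}\hat x/B)$ is zero. Lemma 4 now gives

$$
\|\nabla\Psi(\hat x)\|^2\ge\frac{C\sqrt{Lm}}{\sqrt{L_0m_0}}\big(1.47-O(\theta)\big)\theta\ge\Big(\frac{1.47}{1.2168}-O(\theta)\Big)\frac{\sqrt{Lm}\,\Delta}{n+2/(b\theta)}.
$$

Since $1.47/1.2168>1.208$ and $1/\theta\le\sqrt{L/m}$, the theorem follows for sufficiently large $\kappa_0$. ∎

### A.5 Proof of Corollary 2

Let $y_{k+1}=y_k-g_k/L$, where $g_k=\nabla\Psi(y_k)$, and put $B_k=\Psi(y_k)-\|g_k\|^2/(2L)$. Smoothness gives

$$
\Psi(u)\le B_k+\frac L2\|u-y_{k+1}\|^2\qquad\text{for all }u.
$$

Hence, for $\lambda<1/L$, the Moreau envelope of $-\Psi$ satisfies

$$
(-\Psi)(y_{k+1})-(-\Psi)_\lambda(y_{k+1})\le B_k-\Psi(y_{k+1})=:S_k.
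$$

Telescoping gives

$$
\sum_{k=0}^{N-1}\Big(\frac{\|g_k\|^2}{2L}+S_k\Big)\le\Delta.
$$

One of these $2N$ computable, nonnegative terms is at most $\Delta/(2N)$. If it is a gradient term, then $\|g_k\|^2\le L\Delta/N$. Otherwise, apply Lemma 3 to $-\Psi$ at $y_{k+1}$, with $m=L$, $\omega=0$ and $\lambda=(1-1/J)/L$. Here $\kappa\le2J$, so $O(J^{3/2}\log J)$ further calls produce a point with

$$
\|\nabla\Psi(\hat x)\|^2\le\frac{L\Delta}{(1-7/J)N}.
$$

Taking $J=20+\lceil(L\Delta/\varepsilon^2)^{2/5}\rceil$ and $N=\lceil L\Delta/((1-7/J)\varepsilon^2)\rceil$ completes the proof. ∎
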